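# Cycling of limited-memory BFGS methods with large initial scaling on tensor equations with two nonsingular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limited-memory BFGS (L-BFGS) methods with a cautious update converge globally on the least-squares form of a tensor equation with bounded level sets. This paper shows that without the cautious update, convergence can fail for a simple geometric reason. Consider any tensor equation in at least two unknowns with two nonsingular solutions, any finite memory and any Wolfe constants. If the initial scaling is large enough, then from a suitable starting point and first matrix, classical L-BFGS has a Wolfe run that approaches a cycle of two nonstationary points. With two unknowns, any scaling bounded away from zero suffices. For homogeneous equations of odd order and the usual Wolfe constants, every step can be a unit step, and two modified secant methods fail in the same way even under the strong Wolfe conditions. The same cycling occurs on an explicit system of three quadratic equations with a unique solution and Jacobian determinant one. The untruncated scaling $s^\top y/y^\top y$ is not covered.

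**Keywords:** generalized tensor equations; limited-memory BFGS method; cautious update; modified secant equation; nonconvergence

**Mathematics Subject Classification:** 90C53, 90C26, 65H10

## 1. Introduction

Many nonlinear models lead to the tensor equation
$$\mathcal A x^{m-1}=b, \tag{1}$$
or to the generalized semi-symmetric tensor equation (GSTE)
$$F(x):=\mathcal A_mx^{m-1}+\cdots+\mathcal A_2x-b=0,\qquad x\in\mathbb R^n. \tag{2}$$
Yan et al. [1] studied the solvability of (2) and solved it by a Levenberg–Marquardt method. Xu, Liu and Cao [2] minimize $f=\frac12\|F\|^2$ by an L-BFGS method with a modified secant vector. They add the cautious test of Li and Fukushima [3], which discards pairs of small curvature, and prove $\liminf\|\nabla f(x_k)\|=0$ when the initial level set is bounded. The test is used because the classical theory of L-BFGS [4,5] requires convexity. Mannel [6] gives another cautious variant with stronger guarantees.

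This leaves open whether tensor equations really need such a safeguard. The known smooth counterexamples use objectives constructed around a prescribed sequence of iterates. Building on Powell's cycles [7], Dai [8] showed that BFGS can fail with Wolfe steps, and Mascarenhas [9] did so for exact line searches. Dai's later example [10] has unit steps and a polynomial objective, but its degree is high and its level sets are unbounded. Mascarenhas [11] obtained bounded level sets with a nonpolynomial objective, and discussed why polynomials are difficult to use. Recently Diao [12] gave smooth counterexamples for arbitrary strong Wolfe constants, which include L-BFGS with any memory. Asl and Overton [13] analyzed failure on a nonsmooth convex function.

Here the objective is given, and we find the failing run. The main results are as follows.

- **Two solutions suffice.** Every equation (2) with $n\ge2$ and two nonsingular solutions has nonconvergent Wolfe runs of classical L-BFGS, for every finite memory, once the scaling exceeds a threshold. The threshold is zero for $n=2$. For small Armijo constants and $c_2\ge2/3$, the same holds with strong Wolfe steps for the method of [2] without its cautious test (Theorem 4.2).
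- **Unit steps do not help.** If (1) has odd order, $n\ge2$ and a nonsingular solution, then for $c_1\le0.15$ and $c_2\ge1/2$ these runs can use unit steps throughout. The system $x_1^2=x_2^2=1$ is already an example.
- **Uniqueness does not help.** With the memory, Wolfe constants and scaling rule used in [2], unit-step c'ycling occurs on a quadratic system in three unknowns with $\det F'\equiv1$ (Example 2).

In these statements the starting point and the first matrix $H_0$ are chosen by us. Corollary 4.1 gives a version with $H_0=I$ after a linear change of variables.

The picture of iterates approaching a cycle while the heights contract geometr'ically comes from [7–11], and the fixed-point argument is of Lyapunov–Perron type. Two ingredients are new. First, two solutions always produce a suitable cycle, namely the contact points of an inner common tangent to the two neighboring components of a level set. Second, near this cycle the L-BFGS matrix equals its last rank-one term plus a bounded remainder, for every finite memory.

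Section 2 contains the preliminaries, and Section 3 describes the methods. Section 4 gives the nonconvergence analysis. Examples are presented in Section 5, and Section 6 concludes.

## 2. Preliminaries

We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Norms are Euclidean for vectors and spectral for matrices. A solution of (2) is *nonsingular* if $J=F'$ is invertible there. At such a solution, $\nabla^2f=J^\top J$ is positive definite.

**Definition 2.1.** Distinct points $p_0,p_1\in\mathbb R^n$ form an *opposed pair* for $f$ if there are a unit vector $\nu$ and numbers $\beta_0,\beta_1>0$ such that
$$f(p_0)=f(p_1),\qquad g(p_0)=\beta_0\nu,\qquad g(p_1)=-\beta_1\nu,\qquad \nu^\top(p_1-p_0)=0 .$$
The pair is *nondegenerate* if the quadratic forms $\nabla^2f(p_0)$ and $\nabla^2f(p_1)$ are nondegenerate on $\nu^\perp$. Its *ratio* is $R=\max\{\beta_0/\beta_1,\beta_1/\beta_0\}$.

**Lemma 2.1.** *Let $n\ge2$ and $f\in C^3$. Let $x^0\ne x^1$ be local minimizers with equal values and positive definite Hessians $K_0,K_1$. Put*
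$$R_0=\min_{\substack{\|\nu\|=1\\ \nu\perp x^1-x^0}}\ \max_{i=0,1}\left(\frac{\nu^\top K_i^{-1}\nu}{\nu^\top K_{1-i}^{-1}\nu}\right)^{1/2}. \tag{3}$$
*Then $f$ has nondegenerate opposed pairs with ratio arbitrarily close to $R_0$. If $f$ is even and $x^1=-x^0$, it has one with ratio exactly $1$.*

*Proof.* Choose disjoint closed balls $U_i$ about $x^i$, of equal radius, on which the Hessian is positive definite. For small $\varepsilon>0$, the sets
$$C_i=\{x\in U_i:f(x)\le f(x^i)+\varepsilon\}$$
are strictly convex, lie in the interior of $U_i$, and have diameter $O(\sqrt\varepsilon)$.

For a unit vector $\nu$, let $p_0(\nu)$ maximize $\nu^\top x$ on $C_0$, and let $p_1(\nu)$ minimize it on $C_1$. These points have equal values, and their gradients are $\beta_0\nu$ and $-\beta_1\nu$ with $\beta_i>0$. The function
$$\nu^\top(p_1(\nu)-p_0(\nu))=\nu^\top(x^1-x^0)+O(\sqrt\varepsilon)$$
is continuous in $\nu$. Tilting a minimizer of (3) toward $\pm(x^1-x^0)$ shows that it has a zero within $O(\sqrt\varepsilon)$ of that minimizer. This zero gives an opposed pair, which is nondegenerate because the Hessians are positive definite.

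Taylor expansion gives $\beta_i^2\,\nu^\top K_i^{-1}\nu=2\varepsilon(1+o(1))$, so the ratio tends to $R_0$ as $\varepsilon\to0$. In the even case $C_1=-C_0$, hence $p_1=-p_0$ and $\beta_0=\beta_1$. ∎

We also need a standard fact about linear recurrences.

**Lemma 2.2.** *Let $M_k$ be square matrices with $M_{k+2}=M_k$. For all but finitely many $\varrho>0$, there is a linear map $(\xi_k)_{k\ge0}\mapsto(U_k)_{k\ge0}$ with*
$$U_k=M_kU_{k+1}+\xi_k,\qquad \sup_k\varrho^{-k}\|U_k\|\le C\sup_k\varrho^{-k}\|\xi_k\|.$$
*On sets bounded in this weighted norm, the map is continuous for coordinatewise convergence.*

*Proof.* Eliminating the odd indices gives $U_{2i}=MU_{2i+2}+\xi_i'$, where $M=M_0M_1$ and $\xi'_i=\xi_{2i}+M_0\xi_{2i+1}$. Suppose that $M$ has no eigenvalue of modulus $\varrho^{-2}$. Let $P_-$ and $P_+$ be its spectral projections for the moduli below and above $\varrho^{-2}$. Then
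$$U_{2i}=\sum_{j\ge i}M^{j-i}P_-\xi_j'-\sum_{j<i}M^{j-i}P_+\xi_j'$$
is a solution, with negative powers taken on the range of $P_+$. In the weighted norm both sums are dominated by geometric series, which gives the bound and the continuity. ∎

## 3. L-BFGS methods without a cautious update

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For $\vartheta\in\{0,2,3\}$, define
$$\tilde y_k=y_k+\frac{\phi_k}{\|s_k\|^2}s_k,\qquad \phi_k=\vartheta\left[2(f_k-f_{k+1})+(g_k+g_{k+1})^\top s_k\right]. \tag{4}$$
The choice $\vartheta=0$ is classical, $\vartheta=2$ is the vector of [2], based on [14], and $\vartheta=3$ is that of Zhang, Deng and Chen [15]. The BFGS update with a pair $(s,\tilde y)$ is
$$B\longmapsto B-\frac{Bss^\top B}{s^\top Bs}+\frac{\tilde y\tilde y^\top}{s^\top\tilde y}. \tag{5}$$

We use the family of scalings from [2]:
$$\gamma_k=\min\left\{\gamma_{\max},\ \max\left\{\gamma_{\min},\ \omega\frac{s_k^\top s_k}{s_k^\top\tilde y_k}+(1-\omega)\frac{s_k^\top\tilde y_k}{\tilde y_k^\top\tilde y_k}\right\}\right\}. \tag{6}$$
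Here $0\le\omega\le1$ and $\gamma_{\min}\le\gamma_{\max}$. We also allow $\gamma_{\min}=0$ and $\gamma_{\max}=\infty$. The unscaled method has $\gamma_{\min}=\gamma_{\max}=1$. Define the *limiting scaling*
$$\gamma_\infty=\gamma_{\max}\ \text{ if }\omega>0,\qquad \gamma_\infty=\gamma_{\min}\ \text{ if }\omega=0 .$$

**Algorithm 1** (L-BFGS without a cautious update).

**Step 1.** Choose $x_0$, a symmetric positive definite $H_0=B_0^{-1}$, a memory $\tilde m\ge1$ and $0<c_1<c_2<1$. Set $k=0$.

**Step 2.** If $g_k=0$, stop. Otherwise set $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$, where $\alpha_k>0$ satisfies the Wolfe conditions
$$f_{k+1}\le f_k+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge c_2g_k^\top s_k .$$

**Step 3.** Starting from $B_{k+1}^{(0)}=\gamma_k^{-1}I$, apply (5) with the pairs $(s_j,\tilde y_j)$ for $j=\max\{0,k-\tilde m+1\},\dots,k$. Call the result $B_{k+1}$. Increase $k$ by one and go to Step 2.

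A step is a *strong Wolfe step* if also $|g_{k+1}^\top s_k|\le c_2|g_k^\top s_k|$. By *full memory* we mean that $B_{k+1}$ is obtained from $B_k$ by one update (5).

**Remark 3.1.** The method of [2] is Algorithm 1 with $\vartheta=2$, except that it stores a pair only when $s_k^\top\tilde y_k\ge\varepsilon_c\|g_k\|^\mu\|s_k\|^2$. The classical method used for comparison in [2] is Algorithm 1 with $\vartheta=0$. All runs constructed below have $s_k^\top\tilde y_k>0$, so their matrices are positive definite.

## 4. Nonconvergence analysis

**Assumption A.** The function $f$ is $C^3$, and $p_0,p_1$ is a nondegenerate opposed pair.

We extend $p_k$ and $\beta_k$ with period two, and put
$$e=p_1-p_0,\qquad \beta=\beta_0+\beta_1,\qquad \theta_k=\beta_{k+1}/\beta .$$

We first describe the motion to leading order. The iterate $x_k$ will lie near $p_k$, at a height proportional to $(-1)^kw_k$ in the direction $\nu$. A second sequence $\eta_k$ measures the tilt of its gradient toward $e$. For real sequences $w,\eta$ and positive step sizes $\alpha_k$, define the linear expressions
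$$\begin{aligned}
a_k&=\beta_k(w_k+w_{k+1}-\eta_k),\qquad a_k'=\beta_{k+1}(w_k+w_{k+1}-\eta_{k+1}),\\
\Delta_k&=\beta_kw_k-\beta_{k+1}w_{k+1},\\
\ell^1_k&=\vartheta(2\Delta_k+a_k'-a_k)-\beta_k(\eta_k-\eta_{k+1})\\
&=\vartheta\beta(w_k-w_{k+1})+(\vartheta-1)\beta_k\eta_k-(\vartheta\beta_{k+1}-\beta_k)\eta_{k+1},\\
\ell^2_k&=a_{k+1}-\alpha_{k+1}\theta_ka_k' .
\end{aligned}\tag{7}$$

**Definition 4.1.** A *profile* with rate $t\in(0,1)$ consists of sequences $(w_k,\eta_k)_{k\ge0}$ and $(\alpha_k)_{k\ge1}$ such that
$$w_{k+2}=t^2w_k,\qquad\eta_{k+2}=t^2\eta_k,\qquad\alpha_{k+2}=\alpha_k>0,$$
$$\ell_k^1=\ell_k^2=0,\qquad a_k>0,\qquad a_k'>0,\qquad \Delta_k>c_1a_k .$$
It is *strong* if $a_k'<c_2a_k$ for all $k$, and *unit* if $\alpha_k=1$ for all $k$.

**Lemma 4.1.** *A profile exists in each of the following cases.*

| Case | $\vartheta$ | Conditions | Profile |
|---|---|---|---|
| (a) | $0$ | any $R$ and any $0<c_1<c_2<1$ | |
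| (b) | $2$ or $3$ | any $R$, $c_1<1/(3+2R)$, $c_2\ge2/3$ | strong |
| (c) | $0$ | $R\le5/4$ and $c_1\le0.07$; or $R=1$ and $c_1<1/3$ | unit |
| (d) | $2$ or $3$ | $R=1$, $c_1\le0.15$, $c_2\ge1/2$ | strong and unit, with $t<1/4$ |

*Proof.* In (a) and (b), take $w_k=t^k/\beta_k$ with $t$ small, and define $\alpha_{k+1}$ by $\ell_k^2=0$.

In (a), take $\eta=0$. Then $a_k,a_k'>0$, and $\Delta_k/a_k\to1$ as $t\to0$.

In (b), the equation $\ell^1=0$ is a $2\times2$ linear system for the periodic sequence $t^{-k}\eta_k$, and it is nonsingular for small $t$. As $t\to0$,
$$\frac{a_k}{w_k}\to\beta_k+\frac{\vartheta\beta}{\vartheta-1},\qquad \frac{a_k'}{w_k}\to\beta_{k+1},\qquad\frac{\Delta_k}{w_k}\to\beta_k .$$
Since $3/2\le\vartheta/(\vartheta-1)\le2$, the limit of $\Delta_k/a_k$ is at least $1/(3+2R)$, and that of $a'_k/a_k$ is less than $2/3$.

For $R=1$ in (c) and (d), put
$$\kappa=\frac{2\vartheta}{\vartheta-1},\qquad w_k=t^k,\qquad \eta_k=-\kappa t^k,\qquad\alpha_k=1. \tag{8}$$
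Then $\ell^1=0$, and $\ell^2=0$ reduces to $2t^2+(1+\kappa)t=1$. Moreover,
$$\Delta_k/a_k=(1-t)/(1+t+\kappa),\qquad a_k'/a_k=2t .$$
For $\vartheta=0$ we get $t=1/2$ and $\Delta_k/a_k=1/3$. For $\vartheta=2$ we get $t=(\sqrt{33}-5)/4<0.187$ and $\Delta_k/a_k>0.156$. For $\vartheta=3$ we get $t=(\sqrt6-2)/2<0.225$ and $\Delta_k/a_k>0.183$.

For $R\le5/4$ in (c), take $\eta=0$ and $t^2=\theta_0\theta_1$. Define
$$S_0=1,\qquad S_{k+1}=\theta_kS_k,\qquad w_k=(1-\theta_k)S_k/(1-t^2).$$
Then $w_k+w_{k+1}=S_k$, so $\ell^2=0$ with unit steps. Since $4/9\le\theta_k\le5/9$,
$$\frac{\Delta_k}{a_k}=\frac{1-\theta_k-\theta_k^3/(1-\theta_k)}{1-\theta_k+\theta_k^2}\ge\frac{19}{244}>0.07 .\qquad∎$$

Fix a profile. We next introduce coordinates in which it can be corrected to an exact run. Near $p_0$ and $p_1$, write
$$g(x)=\psi(x)\,(\nu+G(x)),\qquad G(x)\perp\nu,\qquad v(x)=\nu^\top(x-p_0).$$
By nondegeneracy, the derivative of $G$ along $\nu^\perp$ is invertible at both points. Hence $x\mapsto(v,G)$ has $C^2$ local inverses $X_k$, of period two in $k$, with $X_k(0,0)=p_k$.

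Let $P$ be the orthogonal projection onto $\{\nu,e\}^\perp$, so that $P=0$ when $n=2$. Fix $\varrho\in(t^2,t)$, and for $\delta>0$ put
$$\tau_k=\delta t^k,\qquad \epsilon_k=\delta^{1/2}(\varrho/t)^k .$$
Let $\mathcal K_\delta$ be the set of sequences $(\hat w_k,\hat\eta_k,Z_k)_{k\ge0}$ with $Z_k\in\operatorname{range}P$ and
$$|\hat w_k-\delta w_k|\le\epsilon_k\tau_k,\qquad|\hat\eta_k-\delta\eta_k|\le\epsilon_k\tau_k,\qquad\|Z_k\|\le\tau_k .$$
This set is convex, and it is compact in the product topology. For small $\delta$, each of its elements defines points
$$x_k=X_k\big((-1)^k\hat w_k,\ G_k\big),\qquad G_k=\hat\eta_k\,e/\|e\|^2+Z_k. \tag{9}$$
A hat on an expression in (7) means that it is evaluated at $(\hat w,\hat\eta)$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $k$ and on $\mathcal K_\delta$ as $\delta\to0$. In particular, $\hat\ell^1_k$ and $\hat\ell^2_k$ are $O(\epsilon_k\tau_k)$.

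Finally, set
$$u_k=s_k+s_{k+1}=x_{k+2}-x_k,\qquad \chi_k=\frac{\nu^\top\tilde y_k}{\nu^\top g_{k+1}},\qquad q_k=\tilde y_k-\chi_kg_{k+1}\in\nu^\perp .$$

**Lemma 4.2.** *On $\mathcal K_\delta$,*
$$s_k=(-1)^ke+O(\tau_k),\quad u_k=O(\tau_k),\quad\tilde y_k=(-1)^{k+1}\beta\nu+O(\tau_k),\quad\chi_k=\theta_k^{-1}+O(\tau_k).$$
*Moreover, the following identities hold up to errors $O(\tau_k^2)$:*
$$f_k-f_{k+1}=\hat\Delta_k,\qquad g_k^\top s_k=-\hat a_k,\qquad g_{k+1}^\top s_k=\hat a_k', \tag{10}$$
$$e^\top q_k=(-1)^k\hat\ell_k^1,\qquad Pq_k=(-1)^k\beta_k(Z_{k+1}-Z_k), \tag{11}$$
$$\tilde y_k^\top s_k=\hat a_k'/\theta_k+\hat\ell_k^1,\qquad \tilde y_k^\top s_{k+1}=-\hat a_{k+1}/\theta_k-\hat\ell_k^1 . \tag{12}$$

*Proof.* We have $x_k=p_k+O(\tau_k)$ and $\psi(x_k)=(-1)^k\beta_k+O(\tau_k)$. Taylor expansion gives $f_k=f(p_0)+\beta_k\hat w_k+O(\tau_k^2)$. Also,
$$\nu^\top s_k=-(-1)^k(\hat w_k+\hat w_{k+1}),\qquad G_j^\top s_k=(-1)^k\hat\eta_j+O(\tau_k^2)\quad(j=k,k+1).$$
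This proves (10). It follows that $\phi_k=\vartheta(2\hat\Delta_k+\hat a_k'-\hat a_k)+O(\tau_k^2)=O(\tau_k)$, which completes the first four estimates.

Next, $\nu^\top\tilde y_k=\psi(x_{k+1})-\psi(x_k)+O(\tau_k^2)$. Therefore
$$q_k=\psi(x_k)(G_{k+1}-G_k)+(-1)^k\phi_k\,e/\|e\|^2+O(\tau_k^2),$$
which gives (11). To obtain (12), multiply $\tilde y_k=\chi_kg_{k+1}+q_k$ by $s_k$ and by $s_{k+1}$, and use (10) and (11). ∎

For small $\delta$, (10) and (12) show that $-g_k^\top s_k$, $\tilde y_k^\top s_k$ and $-\tilde y_k^\top s_{k+1}$ are positive and of exact order $\tau_k$. We may therefore define
$$B_0=\frac{g_0g_0^\top}{-g_0^\top s_0}+I-\frac{s_0s_0^\top}{\|s_0\|^2}. \tag{13}$$
This matrix is positive definite and satisfies $B_0s_0=-g_0$.

The matrices $B_{k+1}$ can now be formed as in Step 3 for every element of $\mathcal K_\delta$, whether or not it is a run. For later use, we allow arbitrary symmetric positive definite initial matrices such that
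$$B_{k+1}^{(0)}\ \text{ is continuous on }\mathcal K_\delta,\qquad \|B_{k+1}^{(0)}\|\le1/\gamma, \tag{14}$$
where $\gamma>0$ is a constant.

By Lemma 4.2, there are constants $C_0$ and $C_1\ge1$, depending only on $f$, the pair and the profile, such that for small $\delta$
$$\|u_k\|\le C_0\tau_k,\qquad \max_{k=0,1}\frac{\beta C_0t^k}{\alpha_{k+1}a_k'}<C_1. \tag{15}$$
Put $L=\max\{2,\,1/(\alpha_1\theta_0),\,1/(\alpha_2\theta_1)\}$.

The next lemma is the key estimate. Each rank-one term in (5) can be as large as $1/\tau_k$, but all except the last cancel up to a controlled remainder.

**Lemma 4.3.** *Write $B_{k+1}=\tilde y_k\tilde y_k^\top/(s_k^\top\tilde y_k)+D_k$. Then $D_ks_k=0$. For finite memory, under (14),*
$$\|D_k\|\le(1+o(1))\,C_1^2L^{2\tilde m-2}/\gamma .$$
*For full memory, $\|D_k\|\le(1+o(1))\,C_1^2L^{2k}$.*

*Proof.* Let $j_0,\dots,k$ be the indices of the pairs used to form $B_{k+1}$. Let $A_j$ be the matrix just before pair $j$ is applied, and let $\bar A_j$ be the sum of the first two terms of its update (5). Then $\bar A_k=D_k$, $\bar A_js_j=0$, and
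$$z^\top\bar A_jz=\min_{\lambda\in\mathbb R}(z+\lambda s_j)^\top A_j(z+\lambda s_j),\qquad A_{j+1}=\bar A_j+\frac{\tilde y_j\tilde y_j^\top}{s_j^\top\tilde y_j}.$$

In the minimum for $\bar A_{j+1}$, choose $\lambda=-\tilde y_j^\top z/(\tilde y_j^\top s_{j+1})$. This removes the rank-one term of $A_{j+1}$. Since $\bar A_js_j=0$, we may replace $s_{j+1}$ by $u_j$ in the remaining term. Thus
$$0\preceq\bar A_{j+1}\preceq T_j^\top\bar A_jT_j,\qquad T_j=I-\frac{u_j\tilde y_j^\top}{\tilde y_j^\top s_{j+1}}. \tag{16}$$

By (12) and $\ell^2_j=0$, we have $\tilde y_j^\top s_{j+1}=-\delta\alpha_{j+1}a_j'(1+O(\epsilon_j))$. Furthermore,
$$\tilde y_j^\top T_j=-\frac{\tilde y_j^\top s_j}{\tilde y_j^\top s_{j+1}}\,\tilde y_j^\top=\Big(\frac1{\alpha_{j+1}\theta_j}+O(\epsilon_j)\Big)\tilde y_j^\top .$$
Together with Lemma 4.2, (15) and $\tau_j\le\epsilon_j$, this gives
$$T_j=I+h_j\nu^\top+O(\epsilon_j),\qquad\|h_j\|\le C_1,\qquad 1+\nu^\top h_j=\frac1{\alpha_{j+1}\theta_j}\in(0,L].$$

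A product of $i$ consecutive matrices $I+h_j\nu^\top$ equals
$$I+\sum_jh_j\prod_{l>j}(1+\nu^\top h_l)\,\nu^\top .$$
Its norm is at most $1+C_1(L^i-1)/(L-1)\le C_1L^i$. Expanding in the error terms, a product of $i$ consecutive $T_j$ has norm at most
$$C_1L^i\prod_j(1+O(\epsilon_j))=(1+o(1))C_1L^i,$$
because $\sum_j\epsilon_j=O(\delta^{1/2})$.

Now iterate (16). For finite memory there are at most $\tilde m-1$ factors, and $\|\bar A_{j_0}\|\le1/\gamma$. For full memory there are $k$ factors, and (13) gives $\bar A_0=I-s_0s_0^\top/\|s_0\|^2$. ∎

Define the threshold
$$\gamma_*=0\quad(n=2),\qquad\gamma_*=\frac{C_0C_1^2L^{2\tilde m-1}}{(1-t)\min\{\beta_0,\beta_1\}}\quad(n\ge3). \tag{17}$$

**Lemma 4.4.** *Let the memory be finite and let $\gamma>\gamma_*$. For a suitable $\varrho$, all sufficiently small $\delta$, and every choice of initial matrices satisfying (14), some element of $\mathcal K_\delta$ satisfies*
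$$B_{k+1}s_{k+1}=-\alpha_{k+1}g_{k+1}\qquad\text{for all }k\ge0. \tag{18}$$
*The same holds for full memory if $n=2$ and $L^2t<1$.*

*Proof.* We rewrite (18) as a fixed-point equation. Let
$$r_k=B_{k+1}s_{k+1}+\alpha_{k+1}g_{k+1},\qquad E_k=D_ks_{k+1}=D_ku_k,\qquad\Pi_k=I-\frac{\tilde y_k\nu^\top}{\nu^\top\tilde y_k}.$$
The projection $\Pi_k$ has kernel $\mathbb R\tilde y_k$ and range $\nu^\perp$. Since $s_k^\top\tilde y_k\ne0$, we have $r_k=0$ if and only if $\Pi_kr_k=0$ and $s_k^\top r_k=0$. Substituting $g_{k+1}=(\tilde y_k-q_k)/\chi_k$, these two conditions become
$$\zeta_k:=q_k-\frac{\chi_k}{\alpha_{k+1}}\Pi_kE_k=0,\qquad s_k^\top r_k=\tilde y_k^\top s_{k+1}+\alpha_{k+1}g_{k+1}^\top s_k=0 .$$

Define continuous functions on $\mathcal K_\delta$ by
$$\begin{aligned}
N_k^1&=\hat\ell_k^1-(-1)^ke^\top\zeta_k,\\
N_k^2&=\hat\ell_k^2+\theta_k\big(s_k^\top r_k+\hat\ell_k^1-N_k^1\big),\\
N_k^3&=Z_{k+1}-Z_k-(-1)^k\beta_k^{-1}P\zeta_k .
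\end{aligned}$$
As $\zeta_k\perp\nu$, equation (18) is equivalent to
$$\hat\ell_k^1=N_k^1,\qquad\hat\ell_k^2=N_k^2,\qquad Z_{k+1}-Z_k=N_k^3. \tag{19}$$

We next bound the right-hand sides. We have $\Pi_k=I-\nu\nu^\top+O(\tau_k)$, $s_k^\top E_k=0$ and $s_k=(-1)^ke+O(\tau_k)$. Hence $e^\top\Pi_kE_k=O(\tau_k\|E_k\|)$. By (10) and (12),
$$s_k^\top r_k=-\hat\ell_k^2/\theta_k-\hat\ell_k^1+O(\tau_k^2).$$
Combining these facts with (11), we obtain
$$|N_k^1|+|N_k^2|=O(\tau_k^2+\tau_k\|E_k\|),\qquad\|N_k^3\|\le\frac{L+o(1)}{\beta_k}\|E_k\|+O(\tau_k^2). \tag{20}$$

Here $\|E_k\|\le C_0\tau_k\|D_k\|$. For finite memory, Lemma 4.3 and $\varrho>t^2$ give
$$|N^1_k|+|N^2_k|=O(\delta^2\varrho^k).$$
For full memory, the same bound holds if we take $\varrho\in(L^2t^2,t)$.

Now consider the linear system
$$\ell_k^1(w',\eta')=N_k^1,\qquad\ell_k^2(w',\eta')=N_k^2$$
with given right-hand sides. The second equation determines $w_k'$ from $(w_{k+1}',w_{k+2}',\eta_{k+1}')$. The first then determines $\eta_k'$, because $\vartheta\ne1$. Thus $U_k=(w_k',w_{k+1}',\eta_k')$ satisfies a recurrence of the form in Lemma 2.2. Choose $\varrho$ outside the finite exceptional set. The lemma gives a solution with
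$$|w_k'|+|\eta_k'|=O(\delta^2\varrho^k)\le\delta^{3/2}\varrho^k=\epsilon_k\tau_k .$$

Define a map on $\mathcal K_\delta$ by
$$(\hat w_k,\hat\eta_k,Z_k)_k\longmapsto\Big(\delta w_k+w_k',\ \ \delta\eta_k+\eta_k',\ \ -\sum_{j\ge k}N_j^3\Big)_k .$$
If $n=2$, its last component vanishes. If $n\ge3$, then (17), (20) and Lemma 4.3 give
$$\sum_{j\ge k}\|N_j^3\|\le(\gamma_*/\gamma+o(1))\,\tau_k\le\tau_k .$$
So the map sends $\mathcal K_\delta$ into itself. It is continuous in the product topology, since all the series converge uniformly.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. The profile solves $\ell^1=\ell^2=0$, so a fixed point satisfies (19). The required smallness of $\delta$ depends on the initial matrices only through $\gamma$. ∎

**Theorem 4.1.** *Suppose that Assumption A and one of the cases (a)–(d) of Lemma 4.1 hold. Let the memory be finite and let $\gamma_\infty>\gamma_*$, with $\gamma_*$ given by (17). Then there are $x_0$, $H_0$ and an infinite run of Algorithm 1 such that*
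$$x_{2k}\to p_0,\qquad x_{2k+1}\to p_1,\qquad\inf_k\|g_k\|>0 .$$
*The run has $\alpha_0=1$, and its later step sizes have period two. All steps are strong Wolfe steps in cases (b) and (d), and unit steps in cases (c) and (d). In case (d) with $n=2$, the conclusion also holds for full memory.*

*Proof.* Choose a finite $\gamma$ with $\gamma_*<\gamma\le\gamma_\infty$. On $\mathcal K_\delta$ we have $\|s_k\|^2/(s_k^\top\tilde y_k)\ge c/\delta$ for some $c>0$. Hence (6) gives $\gamma_k\ge\gamma$ for small $\delta$, and (14) holds. For full memory in case (d), we have $L=2$ and $t<1/4$.

Take the sequence given by Lemma 4.4, and let $H_0$ be the inverse of (13). By (13) and (18), the sequence obeys the recursion of Algorithm 1. By (10),
$$\frac{f_k-f_{k+1}}{-g_k^\top s_k}=\frac{\Delta_k}{a_k}+o(1),\qquad\frac{g_{k+1}^\top s_k}{-g_k^\top s_k}=\frac{a_k'}{a_k}+o(1),$$
uniformly in $k$. The profile ratios have period two and satisfy the strict inequalities of Definition 4.1. So the stated Wolfe conditions hold at every step when $\delta$ is small. Finally, $x_k=p_k+O(\delta t^k)$ and $\|g_k\|=\beta_k+O(\delta t^k)$. ∎

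We can now state the result for tensor equations.

**Theorem 4.2.** *Let $n\ge2$, and let (2) have two distinct nonsingular solutions $x^0,x^1$. Define $R_0$ by (3) with $K_i=J(x^i)^\top J(x^i)$. Fix a finite memory and one of the following settings:*

1. *$\vartheta=0$ and any $0<c_1<c_2<1$, with Wolfe steps.*
2. *$\vartheta\in\{2,3\}$, $c_1<1/(3+2R_0)$ and $c_2\ge2/3$, with strong Wolfe steps.*
3. *$\vartheta=0$, $R_0<5/4$ and $c_1\le0.07$, with unit Wolfe steps.*

*Then there is a finite $\gamma_*$, equal to zero if $n=2$, with the following property. For every rule (6) with $\gamma_\infty>\gamma_*$, Algorithm 1 has a run of the stated type, from a suitable $(x_0,H_0)$, along which $\|g_k\|$ and $\|F(x_k)\|$ stay bounded away from zero.*

*For an equation (1) of odd order $m\ge3$ with $n\ge2$, one nonsingular solution suffices. In that case the conclusion holds with unit Wolfe steps if $\vartheta=0$ and $c_1<1/3$. It holds with unit strong Wolfe steps if $\vartheta\in\{2,3\}$, $c_1\le0.15$ and $c_2\ge1/2$.*

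*Proof.* Apply Lemma 2.1 and Theorem 4.1. The residual stays away from zero because $g=J^\top F$ and the iterates are bounded. For (1) with odd $m\ge3$, the map $F$ is even and $J(0)=0$. A nonsingular solution $x^0$ is therefore nonzero, and $-x^0$ is another. The last assertion of Lemma 2.1 then gives $R=1$. ∎

**Remark 4.1.** The condition $\gamma_\infty>\gamma_*$ holds automatically if $\omega>0$ and $\gamma_{\max}=\infty$. Also, the proof uses nothing about $f$ beyond Lemma 2.1. The conclusion about $\|g_k\|$ therefore holds for every $C^3$ function with two nondegenerate minimizers of equal value.

The matrix (13) is adapted to the run. For the classical update it can be absorbed into the coordinates, and this also removes the threshold.

**Corollary 4.1.** *Let (2) have order three and bounded level sets, and let $f$ have a nondegenerate opposed pair with $R=1$. Fix $\vartheta=0$, $c_1<1/3$, a finite memory, and a rule (6) with $\gamma_{\min}>0$. Then there is an invertible matrix $S$ such that Algorithm 1, applied to $F(S\bar x)=0$ with $H_0=I$, has a run whose gradients stay bounded away from zero. Its Wolfe steps are exactly those obtained by trying $\alpha=1$ and halving until the first Wolfe condition holds.*

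*Proof.* Take the unit profile, a number $\gamma>\gamma_*$, and a small $\delta$. For each element of $\mathcal K_\delta$, put $S=(\Lambda B_0^{-1})^{1/2}$, where $B_0$ is given by (13) and $\Lambda$ is a power of two. Let $\bar\gamma_k$ be (6) evaluated in the variables $\bar x=S^{-1}x$.

The matrices $B_{k+1}^{(0)}=B_0/(\Lambda\bar\gamma_k)$ satisfy (14) once $\Lambda$ is large, so Lemma 4.4 applies. Fix the resulting sequence and its matrix $S$. The classical update commutes with linear changes of variables. In the variables $\bar x$, the sequence is therefore a run of Algorithm 1 with $H_0=I$, $\alpha_0=1/\Lambda$ and $\alpha_k=1$ for $k\ge1$. The Wolfe conditions follow as in Theorem 4.1.

It remains to check that the longer trial steps are rejected at $k=0$. Since $f$ is a quartic with bounded level sets,
$$f(p_0+\lambda e)=f(p_0)+c\lambda^2(1-\lambda)^2\quad\text{with }c>0 .$$
By compactness of the level sets, $f(x_0+\lambda s_0)>f_0$ for all $\lambda\ge2$ when $\delta$ is small. ∎

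For memory one, opposed pairs are also necessary for failure with step sizes bounded below.

**Proposition 4.1.** *Let $f\in C^1$ have bounded level sets, and let $\tilde m=1$, $\vartheta=0$ and $\gamma_{\min}>0$. If a run of Algorithm 1 has $\inf\alpha_k>0$ and $\inf\|g_k\|>0$, then $f$ has an opposed pair, possibly degenerate.*

*Proof.* The first Wolfe condition gives $g_k^\top s_k\to0$, and hence $g_k^\top B_k^{-1}g_k\to0$. Put $\lambda_k=g_{k+1}^\top s_k/(y_k^\top s_k)<1$. The inverse form of (5) gives
$$g_{k+1}^\top B_{k+1}^{-1}g_{k+1}=\lambda_k^2\,y_k^\top s_k+\gamma_k\|(1-\lambda_k)g_{k+1}+\lambda_kg_k\|^2 .$$
Thus $(1-\lambda_k)g_{k+1}+\lambda_kg_k\to0$.

The second Wolfe condition says that $\lambda_k/(1-\lambda_k)\ge-c_2$. So whenever $\lambda_k\le1/4$,
$$\|g_{k+1}\|\le\max\{c_2,1/3\}\,\|g_k\|+o(1).$$
This cannot hold for all large $k$. Along a subsequence we therefore have $\lambda_k\to\lambda\in[1/4,1]$, $x_k\to p_0$ and $x_{k+1}\to p_1$. In the limit,
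$$f(p_0)=f(p_1),\qquad g(p_0)^\top(p_1-p_0)=0,\qquad(1-\lambda)g(p_1)+\lambda g(p_0)=0 .$$
Both gradients are nonzero, so $\lambda<1$ and the pair is opposed. ∎

## 5. Examples

The experiments in [2] use
$$\tilde m=15,\quad c_1=10^{-4},\quad c_2=0.9,\quad\omega=\tfrac12,\quad\gamma_{\min}=10^{-12},\quad\gamma_{\max}=10^{12}. \tag{21}$$

**Example 1.** Consider the third-order identity tensor in dimension two:
$$x_1^2=1,\qquad x_2^2=1 .$$
Take the Wolfe constants in (21), any finite memory and any rule with $\gamma_{\min}>0$. By Theorem 4.2, each of the three methods has a nonconvergent run with unit steps. By Theorem 4.1, so do the full-memory methods with $\vartheta=2,3$, under the strong Wolfe conditions.

The objective is a quartic with bounded level sets, and neither its degree nor its dimension can be lowered. A polynomial of smaller degree with bounded level sets is a strongly convex quadratic. There $\phi_k=0$, and L-BFGS with $0<\gamma_{\min}\le\gamma_{\max}<\infty$ converges [5]. In one variable, the Wolfe conditions force $g_k\to0$ for any polynomial with bounded level sets.

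**Example 2.** Consider the third-order GSTE
$$F(x)=\big(x_1,\ \ x_2+x_1^2-2,\ \ x_3+x_1+x_1x_2\big)^\top=0 . \tag{22}$$
Here $\det J\equiv1$, and $F$ has a polynomial inverse. Thus $f$ has bounded level sets, and its only stationary point is the solution $(0,2,0)^\top$.

At the points $(\sigma,0,0)^\top$, $\sigma=\pm1$, we have $F=(\sigma,-1,\sigma)^\top$ and
$$f=\tfrac32,\qquad g=\begin{pmatrix}0\\0\\ \sigma\end{pmatrix},\qquad\nabla^2f=\begin{pmatrix}4&4\sigma&1\\4\sigma&2&\sigma\\1&\sigma&1\end{pmatrix}.$$
The leading $2\times2$ minor is $-8$. Hence $p_0=(1,0,0)^\top$ and $p_1=-p_0$ form a nondegenerate opposed pair with $\beta_0=\beta_1=1$.

The threshold can be computed. Use the profile (8), for which $\kappa\le4$, $t\le1/2$, $L=2$ and $a_k'\ge1.5\,t^k$. Write $\sigma=(-1)^k$ and $Z_k=(0,z_k,0)^\top$. Linearizing (9) gives
$$x_k-p_k=\tau_k\Big(-\tfrac{\sigma(2+\kappa)}8,\ \tfrac\kappa4,\ \sigma\Big)^\top+z_k\Big(\tfrac12,\ -\tfrac\sigma2,\ 0\Big)^\top+o(\tau_k).$$
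The two vectors have norms at most $1.61$ and $0.71$, and $|z_{k+2}-z_k|\le1.25\,\tau_k$. So (15) holds with $C_0=2.5$ and $C_1=3.4$, and (17) gives
$$\gamma_*<29\cdot4^{\tilde m}.$$
For $\tilde m=15$ this is less than $3.2\times10^{10}$, which is below $\gamma_\infty=10^{12}$.

Consequently, with exactly the parameters (21), classical L-BFGS and the method of [2] without its cautious test both have unit-step runs on (22) such that
$$\|g_k\|\to1,\qquad\|F(x_k)\|\to\sqrt3 .$$
With the cautious test, [2, Theorem 4.1] gives $\liminf\|g_k\|=0$ from every start. Since $f_k$ decreases and the stationary point is unique, the iterates then converge to the solution. On this equation, the cautious test is thus exactly what restores global convergence.

Corollary 4.1 also applies to (22). For every finite memory, it gives a linear change of variables after which unscaled classical L-BFGS fails with $H_0=I$.

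**Example 3.** The first test problem of [2], in order three, is
$$x_i^2+x_i+\tfrac12\Sigma^2+\Sigma=\tilde x_i^2+\tilde x_i+\tfrac32,\qquad\Sigma=\sum_jx_j,\qquad\tilde x_i=\frac{2i}{n(n+1)} .$$
We show that Theorem 4.2 applies to it for every $n\ge3$. The Jacobian $\operatorname{diag}(2x_i+1)+(\Sigma+1)\mathbf 1\mathbf 1^\top$ is positive definite at the solution $\tilde x$.

To find a second solution, let $\lambda\in[-1,1]$ and put
$$d_i=\sqrt{(\tilde x_i+\tfrac12)^2+2-\tfrac12(\lambda+1)^2},\qquad x_i=-\tfrac12+d_i\ \ (i<n),\qquad x_n=-\tfrac12-d_n .$$
The function $\sum_ix_i-\lambda$ equals $-2d_n<0$ at $\lambda=1$, and is at least $n-\frac12-\sqrt3>0$ at $\lambda=-1$. A zero of this function gives a solution different from $\tilde x$. Since $d_n\ge d_1$, at that solution
$$\det J=-\prod_i(2d_i)\left[1+(\lambda+1)\Big(\sum_{i<n}\frac1{2d_i}-\frac1{2d_n}\Big)\right]\ne0 .$$

## 6. Conclusion

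Nonconvergence of L-BFGS does not require a specially constructed objective. When the limiting scaling is large enough, nonconvergent Wolfe runs exist for every finite memory on every tensor equation with $n\ge2$ and two nonsingular solutions. They also exist on some equations whose Jacobian is nonsingular everywhere. In particular, the convergence theorem of [2] becomes false if its cautious test is removed.

The runs are constructed in exact arithmetic from specially chosen initial data, and no claim is made about random starting points. Two cases remain outside this analysis: the untruncated scaling $s^\top y/y^\top y$, and the classical update under the strong Wolfe conditions.
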